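# A Bounded Team of Diverse Agents Can Play Perfectly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study teams of agents that play an entire game by voting. Each agent can only rank the moves available in a position, and its biases are permanent. We prove that a diverse team of bounded size can play perfectly. For games with at most $m$ moves per position and $K$ possible outcomes, $O(K\alpha^{-2}\log m)$ agents with pairwise advantage $\alpha$ suffice, however long the game is. The team uses a polynomial amount of lookahead and no evaluation function, and it withstands opponents who probe its members for blind spots. In contrast, any number of copies of one fallible agent needs exponential lookahead. For win/lose games, two sufficiently accurate agents are already enough, and for binary moves we locate the exact boundary between the two regimes.

## 1 Introduction

Noisy preference models explain when voting uncovers a ground truth [4], and they have found a natural application in teams of software agents. Marcolino et al. [9] observed that different Go programs voting on each move can outperform copies of the strongest one. Jiang et al. [6] explained this with a two-stage model, in which an agent has a fixed, biased view of each state and its votes are random perturbations of that view. Copies of one agent share a bias and therefore err at a constant rate. The error rate of a diverse team tends to zero as the team grows.

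That theorem concerns a single decision, whereas one bad move can lose a game. A fixed team still errs at a positive rate, so move-by-move voting eventually fails whether or not the team is diverse. Jiang et al. name sequential play as the main challenge left open by their model. We ask whether a *fixed* team can win arbitrarily long games, and whether diversity is what decides this.

A team that plays a game can also vote on positions that it has not reached. It is not clear that this helps. Even with an evaluation function, deeper minimax search can make decisions worse [10, 11]. Althöfer [2] showed that a modified search corrects independent and sufficiently small evaluation errors, but his algorithm needs estimates of who is winning. A ranking of moves does not say who is winning. In particular, a position where every move wins and a position where every move loses produce identically distributed votes.

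The closest work on advice about moves is that of Boczkowski et al. [3], who search a tree for a hidden target using permanently noisy pointers. There, one sufficiently reliable adviser permits efficient search. We will see that in games no single fallible adviser does.

### 1.1 Our Approach and Results

We place the two-stage model on a game tree, taking the quality of a move to be its minimax value.

**Theorems 1 and 2 (simplified and informal).** *(i) A diverse team whose size does not depend on the length of the game can, with polynomial lookahead and high probability, play an optimal move at every turn. (ii) For any number of copies of one fallible agent, and any strategy with subexponential lookahead, there are won games that the team almost certainly loses.*

Part (i) allows any fixed number of outcomes, so it covers draws and bounded scores. The team needs only a lower bound on its members' accuracy. The opponent may know the solution of the game and may query the team's agents, as in recent attacks on Go programs [13]. The dependence of the team size on the number of moves and on the accuracy is optimal, and some bound on the number of outcomes is necessary (Proposition 1).

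The key idea is that *agreement* among diverse agents carries information that is absent from any one ranking. Agreement suggests that some move is worse than another, and hence that the player to move has something to lose. We turn this hint into a very weak estimate of the value of a position and then amplify it.

Theorem 3 shows how little diversity is needed. In win/lose games with binary moves, two agents that are right 96% of the time can play perfectly, and so can seventeen agents that are right 70% of the time. Sixteen such agents need exponential lookahead, as do arbitrarily many copies of an agent that is right 99.99% of the time.

Several of our tools have precedents. The lower bound uses the hard trees of Saks and Wigderson [12] and a pairing of inputs in the spirit of Aaronson [1]. Its threshold and its alternating paths parallel the analysis of planted matchings by Ding et al. [5]. Our random probes resemble Knuth's tree estimator [7], and our paired bounds on $\mathbb E[G]$ and $\mathbb E[1/G]$ follow the Hellinger approach to testing [8].

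## 2 Background

Let $[k]=\{1,\dots,k\}$. A *game* is a rooted tree of positions, of height at most $H\ge2$, in which Max and Min move alternately. A nonterminal position $v$ has at most $m\ge 2$ moves, and move $j$ leads to position $vj$. Each terminal position has an outcome in $[K]$, and $V(v)$ denotes the minimax value.

The *quality* of move $j$ at $v$ is $V(vj)$ if Max is to move, and $K+1-V(vj)$ otherwise. We write $\boldsymbol\theta_v$ for the vector of qualities. A move of highest quality is *optimal*. When $K=2$, we call a position *winning* or *losing* from the viewpoint of the player to move, so a winning move leads to a losing position.

### 2.1 Noise Models

A *noise model* maps a ground truth, which is a quality vector or a ranking, to a distribution over rankings. It is *neutral* if it commutes with relabeling the alternatives. Under a neutral model, any set of alternatives of equal quality is ranked in uniformly random order.

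A model is *PM-$\alpha$* if, whenever $j$ is strictly better than $l$, it ranks $j$ above $l$ with probability at least $(1+\alpha)/2$. This is the condition of [6], with ties in quality allowed. For qualities in $[K]$, the Thurstone–Mosteller and Plackett–Luce models are neutral and PM-$\alpha$ for some $\alpha>0$.

A *profile* consists of one ranking per agent. We write $U$ for the uniform distribution over profiles on a given set of moves.

## 3 Theoretical Results

**Votes of agents.** At each nonterminal position $v$, agent $i\in[n]$ has a *biased ranking* $\sigma_{iv}\sim P_i^1(\boldsymbol\theta_v)$. These rankings are drawn once, independently across agents and positions. Each run of the agent returns a fresh vote from $P_i^2(\sigma_{iv})$. A *uniform* team consists of copies of one agent, which share their biased rankings.

**Lookahead.** A team may *examine* any position. If the position is terminal, the team learns its outcome. Otherwise it learns the available moves and may run its agents there. It has no other access to the game.

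For the positive results we assume that each $P_i^2$ is PM-$\gamma$ for a known constant $\gamma>0$. By Hoeffding's inequality, pairwise majorities over $O(\log(N/\delta))$ runs then recover the biased rankings at $N$ examined positions with probability $1-\delta$. Conversely, runs can be simulated from the biased rankings. We therefore assume from now on that an examination reveals these rankings. A uniform team of any size then amounts to the case $n=1$.

The *cost* of a strategy is the largest number of examinations it makes during a game. Our strategies also use only polynomially many operations on real numbers, where solving a one-variable algebraic equation of bounded size counts as one operation. Constants in $O(\cdot)$, and degrees of polynomials, may depend on $m$, $K$, $n$ and the noise parameters.

**Opponents.** A *$Q$-opponent* knows the whole game and the team's strategy, though not its coin tosses. It may adaptively inspect the biased rankings at $Q$ positions.

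### 3.1 Restrictions on Noise Models

Our results use different subsets of the following assumptions.

**A1** Each $P_i^1$ is neutral.

**A2** When $K=2$ and exactly one of $m$ moves wins, the rank that $P_i^1$ gives to this move is not deterministic.

**A3** Each $P_i^1$ is PM-$\alpha$, for a known $\alpha>0$.

Assumption A2 says only that the agent is noisy.

### 3.2 From Votes to Values

We state our tools for a structure slightly more general than a win/lose game. A *two-ended forest* consists of positions and some of the edges between them. Each leaf has a visible label in $\{0,1\}$. Each inner node $v$ has a profile $Y_v$ over its children, and these profiles are independent.

Unknown to the team, each node is *strong*, *weak*, or neither, and some inner nodes are *flat*. At a flat node $Y_v\sim U$, and every node with one child is flat. We require:

- **(F1)** Strong leaves have label 1, and weak leaves have label 0.
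- **(F2)** A weak inner node is flat, and all its children are strong.
- **(F3)** All children of a strong flat node are weak.

Under A1, a win/lose game is an example. Strong means winning, weak means losing, and flat means that all moves have equal quality.

A *probe* is a randomized procedure that starts at an inner node $v$, visits $O(H^3)$ nodes of its subtree, and returns a number $Z$ with $|Z|=O(H^3)$. It must satisfy $\mathbb E[Z]\ge1/8$ if $v$ is strong and $\mathbb E[Z]\le-1/8$ if $v$ is weak. Expectations include the randomness of the profiles. A probe exists whenever non-flat nodes can usually be recognized; the proof appears in Appendix A.

**Lemma 1.** *Suppose that for each $2\le k\le m$ there is a set $F_k$ of profiles over $k$ moves, with $\varphi_k=U(F_k)\le1-1/\min(k,3)$, such that $\Pr[Y_v\notin F_k]\le(1-\varphi_k)/4$ at every non-flat node with $k$ children. Then there is a probe.*

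Repeating a probe does not remove its error, because all repetitions see the same biased rankings near $v$. We amplify it in a different way. A family of *$\kappa$-tests* consists, for each $2\le k\le m$, of nonnegative functions $t_1,\dots,t_k$ of a profile over $k$ moves, such that:

- $\sum_j\mathbb E_U[t_j]\le\kappa$;
- every strong non-flat inner node $v$ has a weak child $vj$ with $\mathbb E[1/t_j(Y_v)]\le1$.

**Lemma 2.** *Suppose there are a probe and $\kappa$-tests, where $0<\kappa<1$. Then for each integer $d\ge0$ there is a classifier that, given $v$, visits $H^{O(1)}m^d$ nodes of its subtree. It outputs 1 if $v$ is strong and 0 if $v$ is weak, except with probability $(\kappa(2-\kappa))^{d/2}$.*

The proof appears in Appendix B. Lemma 2 concerns a fixed position, whereas the positions that arise in play depend on the votes. The next lemma, proved in Appendix C, handles this dependence.

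**Lemma 3.** *Attach independent random variables $X_v$ to the positions. Let $E_v$ be an event of probability at most $\varepsilon$ that is determined by the variables in the subtree of $v$. If a procedure adaptively reads at most $N$ variables, then the probability that it reads some $X_v$ for which $E_v$ holds is at most $N(H+1)\varepsilon$.*

### 3.3 Team Formation and the Main Results

We can now state our main theorem; its proof appears in Appendix D.

**Theorem 1.** *Assume A1 and A3, and let*
$$n\ge (K-1)\lceil 28\,\alpha^{-2}\ln m\rceil .$$
*For all $H$, $Q$ and $\delta>0$ there is a strategy, of cost polynomial in $H$, $Q$ and $1/\delta$, with the following property. In every game and against every $Q$-opponent, with probability at least $1-\delta$ all of the team's moves are optimal. The noise models may be unknown and may vary with the position.*

For the converse, consider a position where exactly one of $m$ moves wins. Let $q_{ik}$ be the probability that $P_i^1$ puts this move in rank $k$, and set
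$$\beta=\prod_{i=1}^n\beta_i,\qquad \beta_i=\sum_{k=1}^m\sqrt{q_{ik}/m}.$$

**Theorem 2.** *Let $K=2$, assume A1, and let each agent use the same noise model at all positions. If $m\beta^2>1$, there is $c>0$ such that the following holds for all large $H$. For every strategy of cost at most $e^{cH}$, there are a game in which the team has a forced win and a $0$-opponent against which it wins with probability at most $e^{-cH}$.*

*In particular, this holds for every uniform team satisfying A1 and A2.*

The proof appears in Appendix E. The last sentence of the theorem holds because $m\beta_1^2=(\sum_k\sqrt{q_{1k}})^2$ exceeds 1 exactly when A2 holds.

Theorem 2 also shows that the team size in Theorem 1 is optimal up to a constant factor, for fixed $K$ and $\alpha\le1/2$. Take Plackett–Luce agents that give weight $\lambda=(1+\alpha)/(1-\alpha)$ to winning moves and weight 1 to losing moves. They are PM-$\alpha$. Their rankings are obtained by sorting exponential variables, and the Bhattacharyya coefficient cannot decrease under such processing. Hence $\beta_i^2\ge4\lambda/(1+\lambda)^2=1-\alpha^2$, and $\Omega(\alpha^{-2}\log m)$ agents are necessary.

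For win/lose games we can say more; the proof appears in Appendix F.

**Theorem 3.** *Let $K=2$ and assume A1. The guarantee of Theorem 1 holds against $0$-opponents, at cost polynomial in $H$ and $1/\delta$, in each of the following cases.*

1. *There are two agents, and at every position each ranks all winning moves above all losing moves with probability at least $1-1/(100m)$.*
2. *We have $m=2$, agent $i$ ranks a unique winning move first with a known probability $q_i$, and*
$$2\prod_{i=1}^n\Big(\tfrac12+\sqrt{q_i(1-q_i)}\Big)<1.$$

The left side in part 2 equals $2\beta^2$. So for binary moves, Theorems 2 and 3 leave open only the case of equality.

Finally, the bound on the number of outcomes cannot be dropped; the proof appears in Appendix G.

**Proposition 1.** *Let $m=2$, $H=2h$ and $K=h+1$. Suppose each agent ranks a strictly better move first with probability $q\in(1/2,1)$ and orders equal moves uniformly. Put $\varepsilon=(1-q)^n$. For every strategy of cost $N$, there is a game in which its first move is suboptimal with probability at least $\varepsilon\,(1-N(1+\varepsilon)^{1-h})$.*

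## 4 Discussion

In a single decision, adding diverse agents lowers the error rate gradually. In a game, it can reduce the cost of perfect play from exponential to polynomial, and no increase in the strength of one fallible agent does the same. This suggests using the level of agreement in a team to direct its search.

Our results have limitations. They assume that biases are independent across positions, which excludes transpositions and systematic misconceptions. They also rely on exact neutrality between moves of equal value. The polynomials have large degree, growing with $m$ and $K$, and we make no claim of practical efficiency.

Two questions remain open. We do not know whether the team size in Theorem 1 must grow with $K$, nor the exact threshold for ranked votes when $m>2$.

## A Proof of Lemma 1

Put $F_1=\emptyset$ and $\varphi_1=0$. At an inner node $v$ with $k$ children, choose a set $C_v$ of children as follows. If $Y_v\in F_k$, let $C_v=\emptyset$. Otherwise, round $1/(1-\varphi_k)$ randomly to a neighboring integer, preserving its mean, and let $C_v$ be a uniformly random set of that size. The size is at most $\min(k,3)$. We have $\mathbb E|C_v|=1$ at flat nodes and $\mathbb E|C_v|\le1/4$ at the other inner nodes.

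Let $T_v$ be the label of $v$ if $v$ is a leaf, and otherwise let
$$T_v=1-\sum_{u\in C_v}T_u .$$
The set $C_v$ is independent of the subtrees below $v$. Therefore
$$\mathbb E[T_v]=1-\mathbb E|C_v|\cdot\frac1k\sum_{j}\mathbb E[T_{vj}].$$
By induction, $\mathbb E[T_v]\in[0,1]$ at every node. Hence $\mathbb E[T_v]\ge3/4$ at every non-flat inner node. A second induction, using (F1)–(F3), gives $\mathbb E[T_v]\ge3/4$ at all strong nodes and $\mathbb E[T_v]\le1/4$ at all weak nodes.

Suppose the recursion visits $N_s$ nodes at distance $s$ below $v$, and let $N=\sum_sN_s$. Given one generation, the offspring counts are independent, with mean at most 1 and variance at most 3. Thus $\mathbb E[N_s]\le1$ and $\mathbb E[N_{s+1}^2]\le\mathbb E[N_s^2]+3$. By Cauchy–Schwarz, $\mathbb E[N^2]\le3(H+1)^3$. Also, $|T_v|\le N$.

Abort the recursion, and replace $T_v$ by 0, if it would visit more than $S=24(H+1)^3$ nodes. This changes the mean by at most
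$$\mathbb E[N\,\mathbb I(N>S)]\le\mathbb E[N^2]/S\le1/8.$$
Subtracting $1/2$ from the result gives a probe. ∎

## B Proof of Lemma 2

We first show how to combine estimates from the children of a node. The difficulty is that a flat node may be either strong or weak, so we must control both $G$ and $1/G$ under $U$.

**Lemma 4.** *Let $k\ge2$, let $t_1,\dots,t_k\ge0$ be functions of a profile, and put $w_j=\mathbb E_U[t_j]$. Suppose $w=\sum_jw_j<1$. For all $x_1,\dots,x_k>0$ there is a positive function $G$ of the profile such that*
$$\mathbb E_U[G]=\sum_jw_jx_j+(1-w)x_1x_2,\tag{1}$$
$$\mathbb E_U[1/G]\le\sum_j\frac{w_j}{x_j}+\frac{1-w}{x_1x_2},\tag{2}$$
$$\mathbb E_P[1/G]\le 1/x_j\quad\text{for all $j$ and all distributions $P$ with }\mathbb E_P[1/t_j]\le1.\tag{3}$$

*Proof.* For $u>0$, let $G_u\ge u$ be the unique solution of
$$\frac{(G_u-u)^2}{G_u}=\sum_jt_j\,\frac{(x_j-u)^2}{x_j}.\tag{4}$$
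The mean $\mathbb E_U[G_u]$ is continuous in $u$. It tends to $\sum_jw_jx_j$ as $u\to0$ and to infinity as $u\to\infty$. So we can choose $u$ such that $G=G_u$ satisfies (1).

Expanding (4) and taking expectations gives
$$\mathbb E_U[G]+u^2\,\mathbb E_U[1/G]=\sum_jw_j\Big(x_j+\frac{u^2}{x_j}\Big)+2u(1-w).$$
Bound $2u$ by $x_1x_2+u^2/(x_1x_2)$ and subtract (1). This proves (2).

If $x_j\le u$, then (3) follows from $G\ge u$. Suppose $x_j>u$. The function $\psi(y)=y/(1-uy)^2$ is increasing and convex on $[0,1/u)$, and $\psi(1/g)=g/(g-u)^2$. Under $P$ we have $t_j>0$ almost surely, so (4) gives $G>u$ and $\psi(1/G)\le\psi(1/x_j)/t_j$. By Jensen's inequality, $\psi(\mathbb E_P[1/G])\le\psi(1/x_j)$, which proves (3). ∎

Call a positive random variable $G_v$ a *$p$-estimate* if it is computed from the subtree of $v$, and
$$\mathbb E[G_v]\le p\ \text{ if $v$ is weak},\qquad \mathbb E[1/G_v]\le1\ \text{ if $v$ is strong}.$$
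A leaf has a $p$-estimate for every $p$: take $p$ if its label is 0, and 1 otherwise.

**The initial estimate.** Let the probe return $Z$ with $|Z|\le S$, where $1\le S=O(H^3)$. Put $\eta=1/(16S^2)$ and $G_v=1+\eta Z$. At a weak node, $\mathbb E[G_v]\le p_0:=1-\eta/8$. At a strong node,
$$\mathbb E[1/G_v]\le\mathbb E[1-\eta Z+2\eta^2Z^2]\le1-\eta/8+2\eta^2S^2=1.$$

**The recursion.** Let $p_{D+1}=\kappa p_D+(1-\kappa)p_D^2$. We construct a $p_{D+1}$-estimate at an inner node $v$. If $v$ has one child, compute a $p_{D+1}$-estimate $G'$ there and return $p_{D+1}/G'$. This is valid by (F2) and (F3).

Otherwise, compute $p_D$-estimates at the children, with independent coins, and put $x_j=p_D/G_{vj}$. Then $\mathbb E[x_j]\le p_D$ for a strong child and $\mathbb E[1/x_j]\le1$ for a weak child. The $x_j$ and $Y_v$ are independent. Return $G(Y_v)$, with $G$ from Lemma 4. There are three cases to check.

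- If $v$ is weak, (F2) and (1) give $\mathbb E[G_v]\le wp_D+(1-w)p_D^2\le p_{D+1}$.
- If $v$ is strong and flat, (F3) and (2) give $\mathbb E[1/G_v]\le1$.
- If $v$ is strong and not flat, apply (3) to the weak child supplied by the tests. This gives $\mathbb E[1/G_v]\le1$.

**Error and cost.** We have
$$\frac{p_{D+1}}{1-p_{D+1}}=\frac{p_D}{1-p_D}\cdot\frac{\kappa+(1-\kappa)p_D}{1+(1-\kappa)p_D}\le\frac1{2-\kappa}\cdot\frac{p_D}{1-p_D}.$$
Hence $p_{D_0}\le\kappa$ for some $D_0=O(\log H)$. From then on, each step multiplies $p_D$ by at most $\kappa(2-\kappa)$.

Take $D=D_0+d$, and output 1 exactly when the $p_D$-estimate exceeds $\sqrt{p_D}$. By Markov's inequality, either kind of error has probability at most $\sqrt{p_D}\le(\kappa(2-\kappa))^{d/2}$. The recursion follows at most $m^D$ paths, each of length at most $H$ and each ending in a leaf or a probe. It therefore visits $O(H^3m^D)=H^{O(1)}m^d$ nodes. ∎

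## C Proof of Lemma 3

Fix any coins of the procedure. Let $A_v$ be the event that it reads some variable in the subtree of $v$. Until this first happens, the procedure has seen only variables outside that subtree. So $A_v$ is determined by the outside variables and is independent of $E_v$. Each variable lies in at most $H+1$ subtrees. Therefore
$$\sum_v\Pr[A_v\cap E_v]\le\varepsilon\sum_v\Pr[A_v]\le\varepsilon N(H+1).\qquad∎$$

## D Proof of Theorem 1

Form $K-1$ disjoint committees, each with $s=\lceil28\alpha^{-2}\ln m\rceil$ agents. Committee $g$ will distinguish values that differ by $g$, after the committees for larger gaps have pruned the tree.

**Step 1: Tests.** Consider one committee's profile, restricted to $k\le m$ moves. Let $M_{jl}$ be the number of members who rank $j$ above $l$, minus the number who rank $l$ above $j$. Define
$$t_j=e^{-3s\alpha^2/8}\sum_{l\ne j}e^{\alpha M_{jl}/2}.$$
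By Hoeffding's lemma, $\mathbb E_U[e^{\alpha M_{jl}/2}]\le e^{s\alpha^2/8}$. Hence
$$\sum_j\mathbb E_U[t_j]\le m^2e^{-s\alpha^2/4}\le\kappa:=m^{-5}.$$
If $j$ is strictly better than some $l$ among these moves, then A3 and the same lemma give $\mathbb E[e^{-\alpha M_{jl}/2}]\le e^{-3s\alpha^2/8}$. It follows that
$$\mathbb E[1/t_j]\le1.\tag{5}$$

Let $F_k$ be the set of profiles with $\sum_jt_j\ge1/8$. By Markov's inequality, $U(F_k)\le8\kappa\le1/4$. If the $k$ moves are not all of equal quality, then (5) shows that the profile lies outside $F_k$ with probability at most $1/8$. These bounds meet the requirements of Lemma 1.

**Step 2: Pruning.** For $a<b$, call a label in $\{0,1\}$ for a position $v$ *$(a,b)$-valid* if label 1 implies $V(v)>a$ and label 0 implies $V(v)<b$. At least one of the two labels is always valid. We will define valid labelings $O_{a,b}$ in decreasing order of $b-a$, using the conventions $O_{0,b}\equiv1$ and $O_{a,K+1}\equiv0$.

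Fix $1\le a<b\le K$, and suppose that valid labelings $O_{a-1,b}$ and $O_{a,b+1}$ are given. A position $v$ is *settled* in the following cases, taken in order:

- If $v$ is terminal, its label is $\mathbb I[V(v)>a]$.
- If $O_{a-1,b}(v)=0$, its label is 0.
- If $O_{a,b+1}(v)=1$, its label is 1.

These labels are $(a,b)$-valid. Every other position is *open*, and satisfies $a\le V(v)\le b$.

An open Max position receives label 1 if some child is settled with label 1. It receives label 0 if all its children are settled with label 0. For an open Min position, exchange 0 and 1 in this rule. These labels are also valid.

Every remaining open position has an open child. Form a forest $\mathcal F_{a,b}$ by joining each such position to its open children. The labeled positions are the leaves. The profile at an inner node is that of committee $b-a$, restricted to the open children.

Call an inner node flat if its open children have equal values. Call a Max position strong if its value is $b$ and weak if its value is $a$. For Min positions reverse these roles, and complement the labels when passing them to or from the classifier.

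For fixed $O_{a-1,b}$ and $O_{a,b+1}$, this is a two-ended forest. Profiles at flat nodes are uniform by A1, and (F1) follows from validity. Now consider an inner Max node $v$; the case of Min is symmetric.

- If $V(v)=a$, then every open child has value exactly $a$. This gives (F2).
- If $V(v)=b$, then some child has value $b$. All settled children of $v$ have label 0 and hence value below $b$, so this child is open. It is also weak. If $v$ is flat, this gives (F3). Otherwise this child is strictly better than another open child, and (5) applies to it.

Lemmas 1 and 2 therefore provide a classifier that visits $H^{O(1)}m^d$ nodes. At any fixed inner node, it returns an $(a,b)$-invalid label with probability at most $(2\kappa)^{d/2}\le m^{-2d}$. Note that when $a<V(v)<b$, both labels are valid.

**Step 3: The strategy.** To compute $O_{a,b}(v)$, the team returns the label of $v$ if it is a leaf of $\mathcal F_{a,b}$. Otherwise it runs the classifier with a parameter $d_g$, where $g=b-a$. The forest is constructed only where it is needed. Each visited node requires at most $2(m+1)$ labels of gap $g+1$, which are computed recursively. The coins for each probe are attached to its starting position, drawn once, and stored.

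At each turn the team computes $O_{a,a+1}$ at every child of the current position, for all $a\in[K-1]$. If these labels are valid, they determine the values of the children, and the team plays an optimal move.

Let $L_g=H^{O(1)}m^{d_g}$ bound the number of nodes visited for one label of gap $g$. The number of labels of gap $g$ computed during the game is at most $Q_g$, where
$$Q_1=HmK,\qquad Q_{g+1}=2(m+1)Q_gL_g.$$
For $g=1,\dots,K-1$ in turn, choose the least $d_g$ such that
$$(Q_gL_g+Q)(H+1)\,m^{-2d_g}\le\delta/K^2.\tag{6}$$
Since $L_g$ is linear in $m^{d_g}$, this choice exists and makes $m^{d_g}$ polynomial in $H$, $Q_g$, $Q$ and $1/\delta$. By induction on $g$, the total cost is polynomial.

**Step 4: Correctness.** Consider an ideal execution in which each invalid label is corrected as soon as it is computed. It coincides with the real execution until the first correction. It therefore suffices to bound the probability that the ideal execution makes a correction.

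In the ideal execution every $O_{a,b}$ is valid. The forest $\mathcal F_{a,b}$ is determined by the game and by the rankings and coins of the committees numbered above $b-a$.

Fix $(a,b)$ and let $g=b-a$. Condition on the opponent's coins, and on the rankings and coins of all agents and committees other than committee $g$. This fixes $\mathcal F_{a,b}$. Let $X_v$ consist of committee $g$'s rankings and coins at $v$. These variables are still independent and have their original distributions.

Let $E_v$ be the event that $v$ is an inner node of $\mathcal F_{a,b}$ and the classifier gives it an invalid label. This event is determined by the variables in the subtree of $v$, and by Step 2 it has probability at most $m^{-2d_g}$.

The whole ideal execution, including the opponent, reads at most $Q_gL_g+Q$ of the variables $X_v$. We count $X_v$ as read whenever a classifier of gap $g$ visits $v$. By Lemma 3 and (6), some $(a,b)$-label is corrected with probability at most $\delta/K^2$. A union bound over the pairs $(a,b)$ completes the proof. ∎

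## E Proof of Theorem 2

Let $P_j$ be the distribution of the profile when $j$ is the only winning move among $m$, and let $\mathcal Y$ be the finite set of profiles. By neutrality, each agent orders the other moves uniformly. Hence
$$\beta=\sum_{y\in\mathcal Y}\sqrt{U(y)P_j(y)}.$$
By Cauchy–Schwarz, $\beta^2\le U(\operatorname{supp}P_j)$. Since $m\beta^2>1$, the supports of some two of the $P_j$ intersect. By neutrality, the supports of every two intersect.

**Random games.** Label a complete $m$-ary tree from the root down. A winning position has one uniformly random losing child, and its other children are winning. All children of a losing position are winning. The labels of the leaves define the outcomes of the game.

A *configuration* $\omega$ consists of all labels and profiles. Given the label of the root, its probability $\pi(\omega)$ is a product over the nonterminal positions. The factor is $U(Y_v)$ at a losing position, and $P_j(Y_v)/m$ at a position with winning move $j$. We consider only configurations of positive probability.

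**Lemma 5.** *There are constants $\rho,R,\ell>0$ with the following property. For each height $h$, there are $\Delta\ge2^{\lfloor h/(2\ell)\rfloor}$ partial injections, called* twin maps, *from configurations with a winning root to configurations with a losing root, such that:*

1. *A twin of $\omega$ has the same profiles, differs in the outcome of exactly one leaf, and has probability at least $\pi(\omega)/R$.*
2. *A uniformly random twin map is defined at $\omega\sim\pi$ with probability at least $\rho$.*
3. *For each $\omega$ and each leaf, at most one twin map changes that leaf.*

*Proof.* Consider a path from the root to a leaf along which the labels alternate. Flipping all its labels gives another labeling of the allowed form. For a nonterminal $v$ on the path, let $r_v=P_j(Y_v)/U(Y_v)$, where $j$ is the move that the path takes at $v$. The flip multiplies $\pi$ by
$$\prod_{v\text{ losing}}(r_v/m)\Big/\prod_{v\text{ winning}}(r_v/m).$$

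Cut the nonterminal positions of the path into $d=\lfloor h/(2\ell)\rfloor$ blocks of length $2\ell$, followed by a shorter remainder. Call the path *balanced* if every $r_v$ is positive and, in each block, the products of $r_v$ over the losing and over the winning positions are equal. A balanced path remains balanced after the flip. Only its remainder affects $\pi$, so the flip changes $\pi$ by a factor in $[1/R,R]$, with $R$ independent of $h$.

There are $m^\ell$ alternating paths through one block. Let $f(x)$ be the probability that the product over the $\ell$ losing positions of such a path equals $x$. The corresponding probability for its winning positions is $xf(x)$, and $\sum_x\sqrt x\,f(x)=\beta^\ell$. The product takes at most $(\ell+1)^{|\mathcal Y|}$ values. By Cauchy–Schwarz, the expected number of balanced paths through a block is
$$\mu=m^\ell\sum_x xf(x)^2\ge\frac{(m\beta^2)^\ell}{(\ell+1)^{|\mathcal Y|}}.$$
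Fix $\ell$ so large that $\mu\ge2$.

The balanced paths through successive blocks form a Galton–Watson process with mean $\mu$ and bounded offspring. In the remainder, each such path has a bounded number of continuations, with mean bounded away from zero. So for either root label, the number $\deg(\omega)$ of balanced paths satisfies
$$\mathbb E[\deg]\ge c_0\mu^d,\qquad\mathbb E[\deg^2]\le C\mu^{2d},$$
where $c_0,C>0$ do not depend on $h$.

Join two configurations if they differ by the flip of a balanced path. This gives a bipartite graph with degrees $\deg(\omega)$. Let $\Delta=\lceil\Lambda\mu^d\rceil$, and delete all edges that meet a vertex of degree above $\Delta$. On the side with a winning root, the expected degree falls by at most $(1+R)C\mu^{2d}/\Delta$. For a large constant $\Lambda\ge1$, this is at most $c_0\mu^d/2$.

By König's edge-coloring theorem, the remaining edges can be partitioned into $\Delta$ matchings. These are the twin maps. Property 1 was shown above. Property 2 holds with $\rho=c_0/(4\Lambda)$. Property 3 holds because a leaf determines its path. ∎

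We now prove the theorem. Draw a configuration of height $H$ with a winning root, and let the team move first. Give it all profiles for free, so that it only needs to examine leaves. Fix its coins, and suppose it examines at most $N$ leaves.

The opponent plays a winning move if one exists, and otherwise plays move 1. Let $T=\lfloor H/4\rfloor$. To win, the team must make no mistake in its first $T$ turns. To bound the probability of this event, we may suppose that the opponent always plays move 1.

Let $v_0,v_0',v_1,v_1',\dots$ be the mistake-free line. Thus $v_t'$ is the losing child of $v_t$, and $v_{t+1}$ is the first child of $v_t'$. For $t<T$, let $u_t$ be the child of $v_t$ that cyclically follows $v_t'$, and let $u_t'$ be the second child of $v_t'$. These $2T$ positions are winning. Their subtrees are disjoint and have height at least $H/2$.

Independently choose a uniformly random twin map at every position of the tree. Call turn $t$ *available* if:

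- the subtrees at $u_t$ and $u_t'$ both have twins;
- $Y_{v_t}$ has positive probability when the move to $u_t$ is the only winning move; and
- $Y_{v_t'}$ has positive probability when the move to $u_t'$ is the only winning move.

Given the line, these events are independent across $t$. By Lemma 5 and the intersection of the supports, each turn is available with probability at least a constant $\rho'>0$.

To *switch* an available turn, replace both subtrees by their twins and relabel $v_t'$ as winning. The result is a configuration of the allowed form in which moving to $v_t'$ is a mistake. The switch multiplies $\pi$ by at least a constant $\lambda>0$. Switches at different turns affect different factors of $\pi$.

Let $\mathcal E$ be the event that the team makes no mistake in $T$ turns, at least $\rho'T/2$ turns are available, and no available switch changes a leaf examined during these turns. By the Chernoff bound and property 3,
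$$\Pr[\text{no mistake}]\le\Pr[\mathcal E]+e^{-\rho'T/8}+N\,2^{-\lfloor H/(4\ell)\rfloor}.$$

Now fix the twin maps. For $\omega\in\mathcal E$ and a set $J$ of available turns, let $\omega^J$ be obtained by switching the turns in $J$. The team makes the same observations in $\omega^J$ as in $\omega$, so it follows the same line. Its mistakes in $\omega^J$ occur exactly at the turns in $J$.

Thus $\omega^J$ determines the line and the set $J$. Since twin maps are injective, it also determines $\omega$. The configurations $\omega^J$ are therefore distinct, and
$$1\ge\sum_{\omega\in\mathcal E}\sum_J\lambda^{|J|}\pi(\omega)\ge(1+\lambda)^{\rho'T/2}\,\pi(\mathcal E).$$

For $N\le e^{cH}$ with $c$ small enough, the team's winning probability is thus at most $e^{-cH}$ for all large $H$. The bound holds after averaging over the team's coins, and so it holds for some fixed game. ∎

## F Proof of Theorem 3

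View the game as a two-ended forest. It suffices to supply a probe and $\kappa$-tests with $\kappa<1$. Lemma 2 then classifies any fixed position with error at most $\delta/(mH)$, at polynomial cost. The team plays the first move that leads to a position classified as losing, or move 1 if there is none.

To see that this works, fix the opponent's coins. The line obtained when all classifications are correct does not depend on the votes. A union bound over the at most $mH$ classifications along this line gives the claim.

**Part 1.** Let $\varepsilon=1/(100m)$, and consider $k\ge2$ moves. Let $A_j$ be the event that, for some $r\in[k-1]$, the two rankings have the same set of top $r$ moves and the least index in this set is $j$. Then
$$\sum_jU(A_j)\le\sum_{r=1}^{k-1}\binom kr^{-1}\le\frac23.$$
Indeed, the middle sum equals $1/2,\,2/3,\,2/3,\,3/5$ for $k=2,3,4,5$, and is at most $4/k$ for larger $k$.

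Let $t_j=9/8$ on $A_j$, and $t_j=18\varepsilon$ elsewhere. Then $\sum_j\mathbb E_U[t_j]\le3/4+18\varepsilon m=0.93$. At a non-flat position, let $j$ be the winning move of least index. The event $A_j$ fails with probability at most $2\varepsilon$, so $\mathbb E[1/t_j]\le8/9+1/9=1$. Finally, $F_k=\bigcup_jA_j$ satisfies the hypothesis of Lemma 1, because $2\varepsilon\le1/12$.

**Part 2.** In the notation of Appendix E, let $t_j=\beta\sqrt{P_j/U}$. Then $\mathbb E_{P_j}[1/t_j]=1$ and $\mathbb E_U[t_1+t_2]=2\beta^2<1$.

It remains to construct a probe. Each $\beta_i^2$ is at least $1/2$, so at least two agents have $q_i\ne1/2$. Call them agents 1 and 2, and encode their preferred moves at $v$ as $y_1,y_2\in\{\pm1\}$. Put
$$e_v=\frac{y_1y_2}{2(2q_1-1)(2q_2-1)},$$
with $e_v=0$ if there is only one move. Its mean is 0 at flat positions and $1/2$ at the others.

Let $T_v$ be the label at a leaf, and otherwise let $T_v=1-T_{vJ}+e_v$, where $J$ is a uniformly random move. At a non-flat position exactly one of the two children is winning. By induction, $\mathbb E[T_v]$ equals 1 at winning positions and 0 at losing positions. The recursion follows a single path, and $|T_v|=O(H)$. Hence $T_v-1/2$ is a probe. ∎

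## G Proof of Proposition 1

The team plays Max and moves first on a complete binary tree. At each Max position, independently designate one uniformly random move as *bad*. The outcome of a leaf is $h+1-t$, where $t\in[h]$ is the last turn at which Max made a bad move, and $t=0$ if there is none. A bad move is always strictly worse than the other move, and Min's two moves always have equal quality.

Give the team all votes, and condition on them and on its coins. The bad moves remain independent. At each Max position, each move is bad with probability at least $\varepsilon$.

Consider the examinations made before the first move. Say that a position is *solved* once the team has examined a leaf that is reached from it without a bad move.

Fix a Max position $v$. Until a child of $v$ is solved, the observed outcomes do not depend on which move at $v$ is bad. Whether an examination solves a child does not depend on this either. So, given that some child of $v$ is solved, the first such child is the bad one with probability at least $\varepsilon$. The position $v$ is solved exactly when its good child is. Hence the expected number of solved children of $v$ is at least $(1+\varepsilon)\Pr[v\text{ is solved}]$.

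A Min position is solved only if one of its children is, and at most $N$ leaves are solved. It follows that some child of the root is solved with probability at most $N(1+\varepsilon)^{1-h}$. If none is solved, the team's first move does not depend on which move at the root is bad. It is then bad with probability at least $\varepsilon$. Averaging over the random game completes the proof. ∎
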